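# Exact worst cases and a critical horizon for α-maxmin mean-variance investment under stochastic volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan, Liang and Song formulated a reinsurance-investment game in which each firm averages its worst and best entropy-penalized mean-variance values in a Heston market. We ask whether an equilibrium exists when these extrema are computed exactly. Assume that the stock and its variance are not perfectly correlated. We first show that the published investment strategies have worst-case value −∞, even within the published class of priors. We then admit all equivalent financial priors of finite entropy, with one level of ambiguity, and consider strategies that depend on time and volatility. If the risk exposure is only required to grow at most linearly in volatility, no equilibrium exists on any horizon. If it is limited to $K$, an explicit horizon $T_*(K)$ appears. For nonnegative correlation and every $\alpha\in[1/2,1]$, no equilibrium exists beyond $T_*(K)$. An equilibrium exists on every shorter horizon when $\alpha=1$, and on sufficiently short horizons when $\alpha<1$.

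## 1. Introduction

Mean-variance preferences are time-inconsistent, so they are usually treated as a game among successive selves; see Basak and Chabakauri (2010) and Björk, Khapko and Murgoci (2017). Li, Li and Xiong (2016) added ambiguity by averaging a worst and a best penalized value. Guan, Liang and Song (2022), cited below as GLS, used this α-maxmin criterion in a Stackelberg game between an insurer and a reinsurer under Heston volatility. They obtained deterministic investment strategies from a Riccati system.

In that derivation the extremal priors are found by pointwise optimization in an extended HJB equation. However, the variance makes the choice of prior time-inconsistent too. Pointwise optimization describes an adversary who plays against its own future selves. Pun (2018) and Yan, Han, Pun and Wong (2020) adopt such an adversary by definition, and our results do not affect that model. GLS instead define their criterion through an actual infimum and supremum. Guan, Liang and Xia (2024) also use an actual infimum, over distortions satisfying a fixed bound.

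Exact worst cases have been studied in other settings. For one Gaussian period, Glasserman and Xu (2014) and Baviera and Bianchi (2019) compute them by exponential tilting. The latter show that the tilt exists exactly when the product of ambiguity level, risk aversion and variance is below one. This is an instance of the breakdown in risk-sensitive control (Whittle, 1990). Au (2026) treats a precommitted robust investor in a Bayesian model. On the equilibrium side, Liang, Xia and Yuan (2023) give first-order conditions for law-dependent preferences when the market price of risk is bounded, which excludes Heston's model.

We ask whether the GLS game has an equilibrium when its extrema are taken exactly. To our knowledge this has not been studied. Our contributions are as follows.

1. The GLS strategies have worst-case value −∞ in the GLS class of priors, for all positive ambiguity levels and all correlations $\rho_0\in(-1,1)$.
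2. In the setting of Section 2, which has all equivalent priors, one ambiguity level and wealth-independent Markov strategies, we derive the equilibrium condition. It contains the variances under the extremal priors.
3. In that setting, no equilibrium with exposure of at most linear growth exists without an exposure limit, however short the horizon.
4. With a limit $K$ and $\rho_0\ge0$, no equilibrium exists beyond an explicit horizon $T_*(K)$. This threshold is sharp for $\alpha=1$. For $\alpha<1$ we prove existence only on short horizons.

The reason is that a finite worst case puts an almost sure bound on accumulated variance. Future selves who meet a high Sharpe ratio have no reason to respect the bound of an earlier self. The main technical step shows that they invest up to the limit whenever volatility is high, uniformly in time.

Sections 2 and 3 set out the model and the criterion. Section 4 gives the verification theorem, and Section 5 the main results. Section 6 examines the threshold, and Section 7 concludes. Proofs are in the appendices.

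## 2. Financial Model

### 2.1. Insurance and financial markets

Cash earns the rate $r$. The stock has return $(r+\xi Y)\,dt+\sqrt Y\,dW$, where
$$dY=\kappa(\delta-Y)\,dt+\sigma\sqrt Y\,dB,\qquad B=\rho_0W+\rho W_1,\qquad \rho=\sqrt{1-\rho_0^2}.$$
Here $W,W_1$ are independent Brownian motions, $\xi,\kappa,\delta,\sigma>0$ and $2\kappa\delta\ge\sigma^2$. We assume $|\rho_0|<1$ throughout. The volatility $Z=\sqrt Y$ is positive and solves
$$dZ=\Big(\frac cZ-\frac\kappa2Z\Big)dt+\frac\sigma2\,dB,\qquad c=\frac{4\kappa\delta-\sigma^2}{8}>0.\tag{2.1}$$
It has strictly positive transition and stationary densities on $(0,\infty)$.

A firm holding the amount $\pi$ in the stock has *exposure* $u=e^{r(T-t)}\pi Z$. Starting from $Z_t=z$, investment adds to its terminal wealth the gain
$$R=\int_t^Tu_s\,(\xi Z_s\,ds+dW_s).$$

As in the verification theorem of GLS, strategies do not depend on wealth. For $0<K<\infty$, let $\mathcal U_K$ be the set of Borel functions $u(t,z)$ with $|u|\le K$. Let $\mathcal U_\infty$ be the set of those with $|u|\le C_u(1+z)$ for some constant $C_u$. The latter includes every bounded amount $\pi(t,z)$. We put $u=0$ and $R=0$ from time $T$ onward.

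We take the retention rule, the premium and the claim distortions to be deterministic, as in the GLS solution. The insurance result is then independent of $R$ under every prior. Means, variances and penalties add, so each firm's criterion is an insurance term plus an investment term. An equilibrium of the game therefore requires an investment equilibrium for each firm. We study this problem for one firm.

### 2.2. Ambiguity attitudes

A financial prior is a measure $\mathbb Q\sim\mathbb P$ on the σ-field generated by the Brownian increments over $[t,T]$. Under it,
$$dW=\phi_0\,ds+dW^{\mathbb Q},\qquad dW_1=\phi_1\,ds+dW_1^{\mathbb Q}.$$
Write $\phi_B=\rho_0\phi_0+\rho\phi_1$. The GLS penalty is
$$\mathbb E^{\mathbb Q}\int_t^T\Big(\frac{\phi_0^2}{2\beta_0}+\frac{\phi_1^2}{2\beta_Y}\Big)ds.\tag{2.2}$$
Their class $\Theta$ consists of functions $\phi(s,Y_s)$ satisfying Novikov's condition.

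Except in Proposition 3.1, we make two choices.

- We take $\beta_0=\beta_Y=\beta>0$, as in the GLS baseline. Then (2.2) equals $H(\mathbb Q)/\beta$, where $H$ is the entropy relative to $\mathbb P$.
- We admit every $\mathbb Q\sim\mathbb P$ with $H(\mathbb Q)<\infty$ and $\mathbb E^{\mathbb Q}R^2<\infty$.

## 3. α-Robust Criterion

For $\gamma>0$, let
$$\underline J=\inf_{\mathbb Q}\Big\{\mathbb E^{\mathbb Q}R-\frac\gamma2\operatorname{Var}^{\mathbb Q}R+\frac{H(\mathbb Q)}\beta\Big\},\qquad
\overline J=\sup_{\mathbb Q}\Big\{\mathbb E^{\mathbb Q}R-\frac\gamma2\operatorname{Var}^{\mathbb Q}R-\frac{H(\mathbb Q)}\beta\Big\}.$$
The criterion is $J(t,z;u)=\alpha\underline J+\hat\alpha\overline J$, where $\alpha\in[1/2,1]$ and $\hat\alpha=1-\alpha$.

**Proposition 3.1.** *Use the penalty (2.2) with any $\beta_0,\beta_Y>0$, and restrict the priors to $\Theta$. Let $u(s,z)=p(s)z$, where $p$ is continuous and not identically zero on $[t,T]$. Then $\underline J(t,z;u)=-\infty$.*

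The strategies in Theorems 5.1 and 5.2 of GLS have this form, with $p(T)>0$. The finite value functions given there are therefore not values of the stated criterion.

Put $k=\beta\gamma$. For $b\in\mathbb R$, define
$$F^\pm(t,z,b)=\mathbb E_{t,z}\,e^{\mp k(R-b)^2/2},\qquad G^\pm=b-\frac1{2\gamma}\pm\frac1\beta\log F^\pm .$$
The next lemma rests on two standard tools: the quadratic representation of the variance and the Gibbs variational formula.

**Lemma 3.2.** *Let $R\in L^2(\mathbb P)$.*

1. *If $\underline J>-\infty$, then $\mathbb Ee^{k'R^2/2}<\infty$ for every $k'<k$.*
2. *If $\mathbb Ee^{k'R^2/2}<\infty$ for some $k'>k$, then $\underline J=\max_bG^-$ and $\overline J=\max_bG^+$. Moreover, $G^-_{bb}\le-\gamma$. Maximizers $b^\pm$ give extremal priors $d\mathbb Q^\pm\propto e^{\mp k(R-b^\pm)^2/2}d\mathbb P$.*

Thus $b^-$ is unique, whereas $b^+$ need not be.

## 4. Equilibrium Strategy and Verification Theorem

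**Definition 4.1.** Let $K\in(0,\infty]$. A strategy $u\in\mathcal U_K$ is an *equilibrium* if, at every $(t,z)\in[0,T)\times(0,\infty)$, the value $J(t,z;u)$ is finite and
$$\limsup_{\varepsilon\downarrow0}\frac{J(t,z;u^\varepsilon)-J(t,z;u)}\varepsilon\le0\tag{4.1}$$
for every bounded progressively measurable $\tilde u$ with $|\tilde u|\le K$. Here $u^\varepsilon$ equals $\tilde u$ on $[t,t+\varepsilon)$ and $u$ afterwards.

Our nonexistence proofs use (4.1) only for constant $\tilde u$.

For $K<\infty$, set
$$\chi(s)=\frac{\xi\sigma}\kappa\big(1-e^{-\kappa s/2}\big),\qquad v(\tau)=K^2\int_0^\tau\big(1+2|\rho_0|\chi(s)+\chi(s)^2\big)\,ds.$$
The *critical horizon* $T_*=T_*(K)$ is the unique solution of
$$\beta\gamma\,v(T_*)=1.\tag{4.2}$$

Given $u$ and a choice of $b^+$, define
$$\Gamma=\alpha\frac{F^-_{bb}}{F^-_b}+\hat\alpha\frac{F^+_{bb}}{F^+_b},\qquad
h=\frac{\rho_0\sigma}2\Big(\alpha\frac{F^-_{bz}}{F^-_b}+\hat\alpha\frac{F^+_{bz}}{F^+_b}\Big),\qquad
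\Lambda=\frac{\xi z+h}\Gamma,$$
with $F^\pm$ evaluated at $(t,z,b^\pm)$. Let $[x]_K$ be the projection of $x$ onto $[-K,K]$.

**Theorem 4.2 (Verification theorem).** *Let $K<\infty$, $u\in\mathcal U_K$ and $T-t_0<T_*$. On $[t_0,T)\times(0,\infty)$, the value $J$ is finite, the quantities above are well defined, and*
$$\Gamma=\gamma+(2\alpha-1)\beta+\beta\gamma^2\big(\alpha\operatorname{Var}^{\mathbb Q^-}R-\hat\alpha\operatorname{Var}^{\mathbb Q^+}R\big)\ge\frac\gamma2.\tag{4.3}$$
*On this set the following hold.*

1. *If (4.1) holds, then at almost every point $u=[\Lambda]_K$ for every choice of $b^+$.*
2. *If $u$ is continuous and $u=[\Lambda]_K$ at every point for every choice of $b^+$, then (4.1) holds.*

The first two terms in (4.3) form the denominator of the GLS strategy. The variance terms arise because the extremal priors also change the dispersion of future gains.

## 5. Equilibrium Strategies in the Game

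### 5.1. No exposure limit

**Theorem 5.1.** *In the setting of Section 2, there is no equilibrium in $\mathcal U_\infty$, for any $T>0$, $\alpha\in[1/2,1]$ and $\rho_0\in(-1,1)$.*

### 5.2. A finite exposure limit

High volatility raises the Sharpe ratio $\xi z$, but it could also raise $\Gamma$. Erratic behaviour by later selves might make the gain so uncertain that the present self holds back. The next result excludes this for large $z$.

**Proposition 5.2.** *Let $K<\infty$ and $\tau<T_*$. There is $z_1<\infty$, depending only on $\tau$, $K$ and the market and preference parameters, with the following property. Suppose that $T-t_0\le\tau$ and that $u\in\mathcal U_K$ satisfies, for $t_0\le t<T$,*
$$u(t,z)=K\quad\text{whenever }\Lambda(t,z)>K\text{ for every choice of }b^+.\tag{5.1}$$
*Then, on $[t_0,T)\times[z_1,\infty)$, we have $\Lambda>K$ for every choice of $b^+$, and hence $u=K$.*

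**Theorem 5.3.** *In the setting of Section 2, let $K<\infty$.*

1. *If $0\le\rho_0<1$ and $T>T_*(K)$, there is no equilibrium in $\mathcal U_K$ for any $\alpha\in[1/2,1]$.*
2. *If $\alpha=1$, $|\rho_0|<1$ and $T<T_*(K)$, there is a continuous equilibrium in $\mathcal U_K$.*
3. *If $1/2\le\alpha<1$ and $|\rho_0|<1$, there is a continuous equilibrium in $\mathcal U_K$ for all sufficiently small $T$.*

Both theorems apply to the insurer and to the reinsurer, each with its own parameters. For $\rho_0\ge0$, the game of Section 2 has no equilibrium once $T$ exceeds either firm's critical horizon.

## 6. Sensitivity Analysis

By (4.2), $T_*$ decreases in $\beta\gamma K^2$, $\xi\sigma$ and $|\rho_0|$, and increases in $\kappa$. It does not depend on $r$, $\delta$ or $\alpha$. Thus the ambiguity level and risk aversion enter symmetrically, while moving $\alpha$ toward $1/2$ does not postpone the breakdown in Theorem 5.3(1). Also,
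$$T_*(K)<\frac1{\beta\gamma K^2},\qquad \beta\gamma K^2\,T_*(K)\to1\quad\text{as }K\to\infty\text{ or }\sigma\to0 .$$

For fixed $T$, equation (4.2) defines a critical limit $K_*$. The GLS baseline $\xi=1$, $\kappa=3$, $\sigma=\rho_0=\gamma=0.5$, $\beta=4$ gives these values.

| $T$ | 1 | 5 | 10 |
|---|---|---|---|
| $K_*$ | 0.678 | 0.293 | 0.206 |

For $\alpha=1$, an equilibrium exists below $K_*$ and none exists above it. Relaxing a risk limit can therefore destroy equilibrium. For comparison, the baseline GLS strategy, with $\alpha=0.8$, has terminal exposure $0.103$ at the long-run variance $0.09$.

If $\alpha=1$, $\rho_0=0$ and $T<T_*$, every equilibrium satisfies, almost everywhere,
$$u=\min\Big\{K,\ \frac{\xi z}{\gamma+\beta+\beta\gamma^2\operatorname{Var}^{\mathbb Q^-}R}\Big\}.$$
Before maturity this is strictly below the GLS exposure $\xi z/(\gamma+\beta)$, even where the limit does not bind.

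## 7. Conclusion

In the setting of Section 2, the exact criterion admits no equilibrium without an exposure limit. For $\alpha=1$ and $\rho_0\ge0$, equation (4.2) separates existence from nonexistence.

We have not settled uniqueness, the endpoint $T=T_*$, or the range $T>T_*$ for $\rho_0<0$. For $\alpha<1$ we have not proved existence all the way to $T_*$, because ties between best-case priors obstruct our fixed-point argument. Theorems 5.1 and 5.3 do not cover wealth-dependent strategies, unequal ambiguity levels or the restricted class $\Theta$.

## Appendix A. Proofs of Proposition 3.1 and Lemma 3.2

**Proof of Proposition 3.1.** Let $z^n$ solve $\dot z^n=n-\kappa z^n/2$ with $z^n_t=z$. Put
$$f_s=p(s)\tanh(Z_s-z^n_s),\qquad \phi_0=\lambda f,\qquad \phi_1=\frac{2n/\sigma-\rho_0\lambda f}\rho .$$
These are bounded functions of $(s,Y_s)$, so they belong to $\Theta$. They add the constant drift $n$ to (2.1). Hence the $\mathbb Q$-law of $(Z,W^{\mathbb Q})$ does not depend on $\lambda$. We have
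$$R=\int_t^TpZ\,(\xi Z\,ds+dW^{\mathbb Q})+\lambda A_n,\qquad A_n=\int_t^TpZf\,ds.$$
The penalized objective is therefore a quadratic polynomial in $\lambda$, with leading coefficient
$$-\frac\gamma2\operatorname{Var}^{\mathbb Q}A_n+\Big(\frac1{2\beta_0}+\frac{\rho_0^2}{2\rho^2\beta_Y}\Big)\mathbb E^{\mathbb Q}\int_t^Tf^2ds.\tag{A.1}$$

Realize the processes $Z$ for all $n$ with one Brownian motion. Then
$$Z_s-z^n_s=O_s+\int_t^se^{-\kappa(s-s')/2}\frac c{Z_{s'}}\,ds',$$
where $O$ is a centred Ornstein–Uhlenbeck process that does not depend on $n$. For $s>t$, $Z_s$ increases to infinity with $n$, so the integral tends to zero. Thus, almost surely,
$$\frac{A_n}n\to\frac2\kappa\int_t^Tp(s)^2\big(1-e^{-\kappa(s-t)/2}\big)\tanh(O_s)\,ds.$$
The limit is not constant. Fatou's lemma, applied to the squared difference of two independent copies, gives $\operatorname{Var}^{\mathbb Q}A_n\to\infty$. Since $|f|\le|p|$, (A.1) is negative for large $n$. Fix such an $n$ and let $\lambda\to\infty$. ∎

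**Proof of Lemma 3.2.** (1) For $0<\epsilon<1$, put
$$g=-\beta R+\tfrac12k(1-\epsilon)(R-\mathbb ER)^2,\qquad d\mathbb Q'\propto e^g\mathbf 1_{\{|R|\le n\}}d\mathbb P,\qquad \mathbb Q=(1-\epsilon)\mathbb P+\epsilon\mathbb Q'.$$
Convexity gives $H(\mathbb Q)\le\epsilon H(\mathbb Q')$. Writing the variance with two independent copies gives $\operatorname{Var}^{\mathbb Q}R\ge\epsilon(1-\epsilon)\mathbb E^{\mathbb Q'}(R-\mathbb ER)^2$. Hence
$$\underline J\le(1-\epsilon)\mathbb ER-\frac\epsilon\beta\log\mathbb E\big[e^g\mathbf 1_{\{|R|\le n\}}\big].$$
Letting $n\to\infty$ shows that $\mathbb Ee^g<\infty$. As $\epsilon$ is arbitrary, the claim follows.

(2) We have
$$\mathbb E^{\mathbb Q}R-\frac\gamma2\operatorname{Var}^{\mathbb Q}R=\max_b\Big\{b-\frac1{2\gamma}-\frac\gamma2\mathbb E^{\mathbb Q}(R-b)^2\Big\},$$
with maximizer $b=\mathbb E^{\mathbb Q}R+1/\gamma$. The Gibbs formula $\log\mathbb Ee^g=\sup_{\mathbb Q}\{\mathbb E^{\mathbb Q}g-H(\mathbb Q)\}$ gives $\overline J=\sup G^+$ and $\underline J\ge\sup G^-$.

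Jensen's inequality and the bound $F^+\le\mathbb P(|R|>|b|/2)+e^{-kb^2/8}$ give
$$G^\pm(0)\ge-C,\qquad G^\pm(b)\le C+b-\gamma b^2/8,\tag{A.2}$$
where $C$ depends only on $\beta$, $\gamma$ and a bound for $\mathbb Ee^{k'R^2/2}$. So the maxima are attained.

Differentiation gives $G^-_{bb}\le-\gamma$ and, at the maximizers,
$$F_b^\pm=\mp\beta F^\pm,\qquad b^\pm=\mathbb E^{\mathbb Q^\pm}R+1/\gamma.\tag{A.3}$$
Thus $\mathbb Q^-$ attains the lower bound for $\underline J$. ∎

## Appendix B. Two Estimates

For a starting point $(t,z)$, write
$$\bar z_s=ze^{-\kappa(s-t)/2},\qquad S=\sup_{t\le s\le T}|Z_s-\bar z_s|.$$
The first estimate follows the variational method of Boué and Dupuis (1998).

**Lemma B.1.** *There is $C_0$, depending only on the market parameters and an upper bound for $\tau=T-t$, such that the following hold for every progressively measurable exposure $u$ and all real $\lambda$.*

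*(i) Let $|u|\le K<\infty$ and $m=m(t,z)=K\xi\int_t^T\bar z_s\,ds$. Suppose that, for constants $A,\eta\ge0$,*
$$D:=\int_t^T\min(Z_s,\bar z_s)\mathbf 1_{\{u_s\ne K\}}ds\le A+\eta S\quad\text{a.s.}$$
*Then*
$$\log\mathbb Ee^{\lambda(R-m)}\le C_0K(1+A+\eta)|\lambda|+\tfrac12\big(\sqrt{v(\tau)}+C_0K\eta\big)^2\lambda^2.$$
*The choice $A=z\tau$, $\eta=0$ is always available.*

*(ii) If $\int_t^Tu^2ds\le\eta$ a.s., then*
$$\log\mathbb Ee^{\lambda R}\le C_0\sqrt\eta\,(1+z\sqrt\tau)|\lambda|+\tfrac12C_0^2\eta\lambda^2.$$

*Proof.* By (2.1), $Z_s-\bar z_s$ is a centred Ornstein–Uhlenbeck process plus $\int_t^se^{-\kappa(s-s')/2}(c/Z_{s'})\,ds'$. Since $\mathbb EZ_T\le(\mathbb EY_T)^{1/2}\le\bar z_T+\sqrt\delta$, we get $\mathbb E\int_t^T(c/Z)\,ds\le e^{\kappa\tau/2}\sqrt\delta$. So $\mathbb ES\le C$, uniformly in $z$.

Let $\mathbb Q\sim\mathbb P$ have finite entropy $H=\frac12\mathbb E^{\mathbb Q}\|\phi\|^2$, where $\|\cdot\|$ is the norm of $L^2(t,T)$. Let $Z^0$ solve (2.1) from $z$, driven by $B^{\mathbb Q}=\rho_0W^{\mathbb Q}+\rho W_1^{\mathbb Q}$. Then $S^0=\sup|Z^0-\bar z|$ has $\mathbb E^{\mathbb Q}S^0\le C$. Because $c/z$ is decreasing,
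$$|Z_s-Z^0_s|\le\frac\sigma2\int_t^se^{-\kappa(s-s')/2}|\phi_B(s')|\,ds'.\tag{B.1}$$
Hence $S\le S^0+\frac\sigma2\sqrt\tau\|\phi\|$. By Fubini's theorem and the Cauchy–Schwarz inequality,
$$K\int_t^T\big(\xi|Z-\bar z|+|\phi_0|\big)ds\le K\xi\tau S^0+K\int_t^T\big(\chi(T-s)|\phi_B|+|\phi_0|\big)ds\le K\xi\tau S^0+\sqrt{v(\tau)}\,\|\phi\|.$$

In both cases $\mathbb E^{\mathbb Q}R=\mathbb E^{\mathbb Q}\int_t^T u(\xi Z+\phi_0)\,ds$. In case (i), the inequality
$$|uZ-K\bar z|\le K|Z-\bar z|+2K\min(Z,\bar z)\mathbf 1_{\{u\ne K\}}$$
gives
$$|\mathbb E^{\mathbb Q}R-m|\le C_0K(1+A+\eta)+\big(\sqrt{v(\tau)}+C_0K\eta\big)\sqrt{2H}.$$
In case (ii), take $m=0$. Then
$$|\mathbb E^{\mathbb Q}R|\le\sqrt\eta\,\mathbb E^{\mathbb Q}\big[\xi\sqrt\tau(z+S)+\|\phi\|\big]\le C_0\sqrt\eta\,\big(1+z\sqrt\tau+\sqrt{2H}\big).$$

Finally, take $d\mathbb Q\propto e^{g_n}d\mathbb P$ with $g_n=\min\{\lambda(R-m),n\}$. Then $\log\mathbb Ee^{g_n}\le\lambda\mathbb E^{\mathbb Q}(R-m)-H$. Insert the bounds above, maximize over $H\ge0$, and let $n\to\infty$. ∎

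For $0<\ell\le1$, define the moving cylinder
$$\mathcal C_\ell(t,z)=\{(s,z'):t\le s\le t+\ell^2,\ |z'-\bar z_s|\le\ell\}.$$

**Lemma B.2.** *Let $u$ be a Borel strategy. Suppose that on $\mathcal C_\ell(t,z)$ we have $z'\ge\ell$, $\ell|u|\le M$, $\ell^2|u|z'\le M$ and*
$$\log\mathbb E_{s,z'}e^{\lambda(R-m)}\le A|\lambda|+\tfrac12w\lambda^2\qquad(\lambda\in\mathbb R),\tag{B.2}$$
*with constants $M,m,A$ and $w<1/k$. Then, at $(t,z)$ and for every choice of $b^+$, (4.3) holds and*
$$\Gamma\le C,\qquad \ell|h|\le C.$$
*The constant depends only on $M,A,w$ and the model parameters. For fixed $M$, we also have $\ell|h|\to0$ as $(A,w)\to0$, uniformly in the other data.*

*If the hypotheses hold uniformly over a compact set of starting points, then $F^\pm,F^\pm_b,F^\pm_{bb},F^\pm_{bz}$ have uniform Hölder bounds there, locally in $b$.*

*Proof.* We use the following classical fact. Let $p,q$ be bounded Borel functions on $[0,1]\times[-1,1]$. The backward equation
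$$g_s+\tfrac{\sigma^2}8g_{xx}+pg_x+qg=0\tag{B.3}$$
has a $W^{1,2}_6$ solution for smooth terminal and lateral data. On $[0,\frac14]\times[-\frac12,\frac12]$, the $C^{1/4}$ norms of $g$ and $g_x$ are at most $C\sup|g|$, where $C$ depends only on $\sigma$ and the bounds for $p,q$. See Ladyženskaja, Solonnikov and Ural'ceva (1968, Ch. IV, §§9–10, and Ch. II, Lemma 3.3). The lower-order terms are treated as perturbations of the heat operator, so they may be complex.

For $\lambda\in\mathbb C$, let $g_\lambda(s,z')=\mathbb E_{s,z'}e^{\lambda(R-m)}$ and $\ell_\lambda=\ell/(1+|\lambda|)$. Rescale $\mathcal C_{\ell_\lambda}(t,z)$ to $[0,1]\times[-1,1]$. The Feynman–Kac equation for $g_\lambda$ becomes (B.3) with
$$p=\ell_\lambda\Big(\frac c{z'}-\frac\kappa2(z'-\bar z_s)+\frac{\lambda\rho_0\sigma u}2\Big),\qquad q=\ell_\lambda^2\Big(\lambda\xi uz'+\frac{\lambda^2u^2}2\Big).$$
These coefficients are bounded independently of $\lambda$ and $\ell$.

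To apply the interior estimate, let $\theta$ be the exit time from the cylinder and $R_\theta$ the gain up to $\theta$. For smooth $\psi$, the Itô–Krylov formula (Krylov, 1980, §2.10) identifies $\mathbb E[e^{\lambda R_\theta}\psi(\theta,Z_\theta)]$ with the solution having data $\psi$. Also $\mathbb E|e^{\lambda R_\theta}|\le C$. So its interior norms are at most $C\sup|\psi|$. This bound survives bounded pointwise limits, and so holds for bounded Borel $\psi$. By the strong Markov property, the choice $\psi=g_\lambda$ reproduces $g_\lambda$.

The rescaled $g_\lambda$ and its space derivative therefore have interior Hölder norms at most $Ce^{A|\lambda|+w|\lambda|^2/2}$. In particular,
$$\ell\,|\partial_zg_\lambda(t,z)|\le C(1+|\lambda|)e^{A|\lambda|+w|\lambda|^2/2}.\tag{B.4}$$

Let $\mathsf n_k$ be the centred normal law with variance $k$. Then
$$F^-=\int e^{\lambda(m-b)}g_\lambda\,\mathsf n_k(d\lambda),\qquad F^+=\int e^{i\lambda(m-b)}g_{i\lambda}\,\mathsf n_k(d\lambda).$$
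Since $w<1/k$, we may differentiate under these integrals once in $z$ and any number of times in $b$. Undoing the scaling costs only powers of $1+|\lambda|$, which proves the Hölder assertion.

Integrating (B.2) against $\mathsf n_{k'}$, with $k'>k$ and $k'w<1$, bounds $\mathbb Ee^{k'(R-m)^2/2}$. By (A.2) applied to $R-m$, we get $|b^\pm-m|\le C$. At these points $|F^\pm_b|=\beta F^\pm$ is bounded below by Jensen's inequality, while $|F^\pm_{bb}|$ and $\ell|F^\pm_{bz}|$ are bounded above. This bounds $\Gamma$ and $\ell|h|$.

As $(A,w)\to0$, (B.2) gives $g_\lambda\to1$ uniformly on the cylinder for each $\lambda$. The Hölder bound on the rescaled derivative then forces $\ell\,\partial_zg_\lambda(t,z)\to0$. By (B.4) and dominated convergence, $\ell|h|\to0$.

Finally, (A.3) gives
$$F^\pm_{bb}/F^\pm_b=\gamma\mp\beta\mp\beta\gamma^2\operatorname{Var}^{\mathbb Q^\pm}R.$$
The condition $G^+_{bb}(b^+)\le0$ says that $\operatorname{Var}^{\mathbb Q^+}R\le1/k$. Hence $\Gamma\ge\alpha(\gamma+\beta)-\hat\alpha\beta\ge\gamma/2$, which proves (4.3). ∎

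## Appendix C. Proof of Theorem 4.2

We prove the theorem under its stated hypothesis, and also for $u\in\mathcal U_\infty$ under the alternative hypothesis
$$\int_t^Tu^2ds\le\eta_0:=\frac1{2kC_0^2}\quad\mathbb P_{t,z}\text{-a.s., for all }t\ge t_0,\ z>0.\tag{C.1}$$
In either case, Lemma B.1 gives (B.2) locally uniformly, with $w<1/k$. Lemmas 3.2 and B.2 then give finiteness, regularity and (4.3).

Fix $(t,z)$ and a deviation $\tilde u$. Lemma B.1 also bounds $\mathbb Ee^{k'(R^\varepsilon)^2/2}$ for some $k'>k$ and all small $\varepsilon$, where $R^\varepsilon$ is the perturbed gain.

**Expansion.** Let $\Delta$ and $\tilde\Delta$ be the gains of $u$ and $\tilde u$ on $[t,t+\varepsilon]$. For $F=F^\pm$ and its perturbed version $F^\varepsilon$,
$$F(t,z,b)=\mathbb EF(t+\varepsilon,Z_{t+\varepsilon},b-\Delta),\qquad F^\varepsilon(b)=\mathbb EF(t+\varepsilon,Z_{t+\varepsilon},b-\tilde\Delta).$$
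Consider the event on which $|\Delta|,|\tilde\Delta|\le1$ and $|Z-z|\le z/2$ throughout $[t,t+\varepsilon]$. Its complement has probability $O(\varepsilon^n)$ for every $n$, so it contributes $o(\varepsilon)$ by Hölder's inequality.

On this event, expand $F$ to second order in $b$, and then expand $F_b$ to first order in $z$. The terms containing neither $\Delta$ nor $\tilde\Delta$ cancel in the difference. Up to $o(\varepsilon)$,
$$\mathbb E\Delta=\xi z\,\mathbb E\!\int_t^{t+\varepsilon}\!u\,ds,\qquad
\mathbb E[(Z_{t+\varepsilon}-z)\Delta]=\frac{\rho_0\sigma}2\mathbb E\!\int_t^{t+\varepsilon}\!u\,ds,\qquad
\mathbb E\Delta^2=\mathbb E\!\int_t^{t+\varepsilon}\!u^2ds,$$
and likewise for $\tilde\Delta$. Put
$$p_\varepsilon=\mathbb E\int_t^{t+\varepsilon}(\tilde u-u)\,ds,\qquad q_\varepsilon=\mathbb E\int_t^{t+\varepsilon}(\tilde u^2-u^2)\,ds.$$
Then, locally uniformly in $b$,
$$F^\varepsilon-F=-\Big(\xi zF_b+\frac{\rho_0\sigma}2F_{bz}\Big)p_\varepsilon+\frac12F_{bb}\,q_\varepsilon+o(\varepsilon).\tag{C.2}$$

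**Necessity.** Evaluate the perturbed $G^\pm$ at the unperturbed maximizers. By (C.2) and (A.3), for every choice of $b^+$,
$$J(u^\varepsilon)-J(u)\ge(\xi z+h)p_\varepsilon-\tfrac12\Gamma q_\varepsilon+o(\varepsilon).\tag{C.3}$$

Along some sequence $\varepsilon\downarrow0$, for almost every $(t,z)$,
$$\frac1\varepsilon\,\mathbb E_{t,z}\int_t^{t+\varepsilon}|u(s,Z_s)-u(t,z)|^2ds\to0.$$
To see this, integrate the left side against $dt$ and the stationary law of $Z$. The result tends to zero by continuity of time translations in $L^2(dt\otimes\mathbb P)$, and we pass to a subsequence.

At such a point, take $\tilde u$ equal to a constant $x$ with $|x|\le K$. Then (4.1) and (C.3) show that $u(t,z)$ maximizes $(\xi z+h)x-\Gamma x^2/2$ over these $x$. Thus $u=[\Lambda]_K$.

**Sufficiency.** Take any sequence $\varepsilon\downarrow0$. By (A.2), the maximizers of the perturbed $G^\pm$ are bounded. Along a subsequence they converge to maximizers $b^\pm$ of $G^\pm$. Evaluating both the perturbed and the unperturbed functions at the perturbed maximizers gives the reverse of (C.3) for this choice of $b^+$. Its right side is at most $o(\varepsilon)$, because $u$ is continuous and $u(t,z)=[\Lambda]_K$. ∎

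## Appendix D. Proof of Theorem 5.1

Suppose that $u\in\mathcal U_\infty$ is an equilibrium. Write $V_{t,t'}=\int_t^{t'}u(s,Z_s)^2ds$.

**Step 1: accumulated variance is bounded.** Start from $Z_0=1$. Write $W=\rho_0B+\rho B^\perp$, with $B^\perp$ independent of $B$. Given $B$, the gain is Gaussian with variance $\rho^2V_{0,T}$. Lemma 3.2(1) therefore gives
$$V^*:=\operatorname{ess\,sup}V_{0,T}\le\frac1{k\rho^2}.$$

**Step 2: little variance remains near maturity.** Fix $\eta\in(0,\eta_0]$. There is $t_1<T$ such that the event $\{V_{0,t_1}>V^*-\eta\}$ has positive probability. On this event $V_{t,T}\le\eta$ almost surely for $t>t_1$. Conditionally on the event, $Z_t$ has a strictly positive density. The Markov property thus gives, for each $t>t_1$ and almost every $z$,
$$V_{t,T}\le\eta\quad\mathbb P_{t,z}\text{-a.s.}\tag{D.1}$$
Applying this at a time $t'>t$ and letting $t'\downarrow t$ extends (D.1) to every $z$. So (C.1) holds after $t_1$, and Appendix C gives $u=\Lambda$ almost everywhere there.

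**Step 3: the late selves exceed this bound.** Consider points with $1\le z\sqrt{T-t}\le2$ and $t$ close to $T$. Put $\ell=\sqrt{T-t}$. On $\mathcal C_\ell(t,z)$ we have $\ell\le z'\le3/\ell$. By (D.1) and Lemma B.1(ii), Lemma B.2 applies with
$$M=12C_u,\qquad m=0,\qquad A=4C_0\sqrt\eta,\qquad w=C_0^2\eta.$$
Hence $\Gamma\le C_1$, with $C_1$ independent of $\eta$. Choose $\eta$ so small that $\ell|h|\le\xi/2$. Almost everywhere in this region,
$$u(t,z)\ge\frac\xi{2C_1\sqrt{T-t}}.$$

Start at an interior point $(t,z)$ of the region. For every $t'\in(t,T)$, the nondegenerate diffusion $Z$ stays in the region until $t'$ with positive probability. On that event, almost surely,
$$V_{t,t'}\ge\frac{\xi^2}{4C_1^2}\log\frac{T-t}{T-t'}.$$
For $t'$ close to $T$ this contradicts (D.1). ∎

## Appendix E. Proofs of Proposition 5.2 and Theorem 5.3

**Proof of Proposition 5.2.** Call a point *bad* if $\Lambda\le K$ there for some choice of $b^+$. By (5.1), $u=K$ at all other points. Choose $L$ so large that $\eta=2e^{\kappa\tau/2}/L$ satisfies
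$$w:=\big(\sqrt{v(\tau)}+C_0K\eta\big)^2<1/k.$$
Define the cone
$$\mathcal V(t,z)=\{(s,z'):t+1/z\le s<T,\ |\log(z'/\bar z_s)|\le L(s-t)\}.$$

*Claim.* There is $z_0$, independent of $u$ and $t$, such that if $z\ge z_0$ and $\mathcal V(t,z)$ contains no bad point, then $(t,z)$ is not bad.

Put $\ell=z^{-1/2}$ and start from any $(t',z')\in\mathcal C_\ell(t,z)$ with $t'<T$. Let $S$ and $D$ be the variables of Lemma B.1 for this starting point. Its deterministic flow stays within $1$ of the flow $\bar z$ from $(t,z)$. Thus $S':=\sup_{s\ge t'}|Z_s-\bar z_s|\le S+1$, and
$$D\le\tau+\int_{t'}^T\min(Z_s,\bar z_s)\mathbf 1_{\{u\ne K\}}ds.$$
Times before $t+1/z$ contribute at most $1$ to the integral. At later times, $u\ne K$ only outside the cone. Put $x=L(s-t)$ and $z_-=ze^{-\kappa\tau/2}$.

- Above the cone, $S'\ge z_-(e^x-1)\ge z_-x$, and the integrand is at most $z$.
- Below the cone, $S'\ge z_-(1-e^{-x})$, and the integrand is at most $ze^{-x}$.

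Integrating in $x$, each case contributes at most $zS'/(z_-L)$. Therefore
$$D\le1+\tau+\eta(S+1).$$

Also $|m(t',z')-m(t,z)|\le K\xi(1+\tau)$, where $m=0$ from time $T$ onward. Lemma B.1(i) now gives (B.2) on the whole cylinder, with $m=m(t,z)$ and with $A$ independent of $z$. For large $z$, Lemma B.2 applies with $M=2K$ and yields
$$\Gamma\le C,\qquad |h|\le C\sqrt z.$$
So $\Lambda\ge(\xi z-C\sqrt z)/C>K$ for large $z$. This proves the claim.

Let $\Omega=e^{(L+\kappa/2)\tau}$ and $z_1=\Omega z_0$. Suppose that $(t,z)$ is bad and $z\ge z_1$. By the claim, its cone contains a bad point, whose cone contains another, and so on. Along this chain, the logarithm of the space coordinate changes by at most $L+\kappa/2$ times the elapsed time. The space coordinates therefore remain in $[z_0,\Omega z]$, so the chain never ends. But each step advances time by at least $1/(\Omega z)$, and all times are below $T$. This is a contradiction. ∎

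**Proof of Theorem 5.3(1).** Suppose that $u$ is an equilibrium. Fix $\tau\in(T_*/2,T_*)$ and a small $d\in(0,T-T_*)$. Put $t_1=T-\tau$ and $t=t_1-d$.

By Theorem 4.2, $u=[\Lambda]_K$ after $t_1$, outside a Borel null set. Redefine $u$ as $K$ on that set. Since $Z$ has transition densities, no gain changes, and (5.1) now holds. Proposition 5.2 gives $u=K$ on $[t_1,T)\times[z_1,\infty)$.

Writing $\chi$ for $\chi(T-s)$, define deterministic functions on $[t,T]$ by
$$\phi_0=K(1+\rho_0\chi)\mathbf 1_{\{s\ge t_1\}},\qquad \phi_1=K\rho\chi.$$
Then $\phi_B=K\rho^2\chi$ before $t_1$, and $\phi_B=K(\rho_0+\chi)$ afterwards. Since $\rho_0\ge0$, we have $\phi_B>0$ on $[t,T)$. On both intervals $K(\chi\phi_B+\phi_0)=|\phi|^2$, and
$$I:=\|\phi\|^2=v(\tau)+K^2\rho^2\int_\tau^{\tau+d}\chi(s)^2ds.\tag{E.1}$$

Start from $(t,1)$, and let $\mathbb Q_\lambda$ have distortion $\lambda\phi$, with $\lambda>0$. Its entropy is $\lambda^2I/2$. Put
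$$\zeta_s=\frac\sigma2\int_t^se^{-\kappa(s-s')/2}\phi_B(s')\,ds',$$
which is positive for $s>t$. By (B.1), $Z\le Z^0+\lambda\zeta$. Since $c>0$, the process $Z-\lambda\zeta$ is also bounded below by a centred Ornstein–Uhlenbeck process. Hence $\mathbb E^{\mathbb Q_\lambda}|Z_s-\lambda\zeta_s|\le C$, and $\mathbb Q_\lambda(Z_s\ge z_1)\to1$ for $s>t$.

Before $t_1$ we use only $|u|\le K$. This gives
$$\liminf_{\lambda\to\infty}\frac{\mathbb E^{\mathbb Q_\lambda}R}\lambda\ge K\int_{t_1}^T(\xi\zeta+\phi_0)\,ds-K\xi\int_t^{t_1}\zeta\,ds=I-2K\xi\int_t^{t_1}\zeta\,ds\ge I-C_2d^2.$$
The equality follows from Fubini's theorem. The constant $C_2$ does not depend on $\tau$ or $d$, and the last expression is positive for small $d$.

Since $J(t,1;u)$ is finite, Lemma 3.2(1) and the Gibbs formula give, for every $0<k'<k$,
$$\frac{k'}2\big(\mathbb E^{\mathbb Q_\lambda}R\big)^2\le\frac{\lambda^2I}2+\log\mathbb Ee^{k'R^2/2}<\infty.$$
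Let $\lambda\to\infty$ and then $k'\uparrow k$. We obtain $k(I-C_2d^2)^2\le I$, and so $I\le1/k+2C_2d^2$.

Now let $\tau\uparrow T_*$ in (E.1). Since $v(T_*)=1/k$ and $\chi$ is increasing,
$$K^2\rho^2\chi(T_*)^2\,d\le2C_2d^2.$$
This fails for small $d$. ∎

**Proof of Theorem 5.3(2).** Let $\mathcal K$ be the closed convex set of continuous functions on $[0,T]\times(0,\infty)$ bounded by $K$, with the topology of locally uniform convergence. Define $\mathcal Tu=[\Lambda]_K$, where $\Lambda$ is computed from $u$. As $\alpha=1$, only $F^-$ is involved.

By Lemmas B.1 and B.2, the functions $F^-,F^-_b,F^-_{bb},F^-_{bz}$ are locally bounded and equicontinuous, uniformly over $u\in\mathcal K$. The maximizer $b^-$ is locally bounded. Since $G^-_{bb}\le-\gamma$, it is equicontinuous too. Together with $F^-_b=\beta F^-\ge\beta$ and $\Gamma\ge\gamma/2$, this shows that $\mathcal T(\mathcal K)$ is relatively compact in $\mathcal K$.

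If $u_n\to u$ in $\mathcal K$, the gains converge in $L^2$. Uniform integrability gives pointwise convergence of $F^-$. By equicontinuity, the derivatives listed above converge locally uniformly, and so does $b^-$. Hence $\mathcal T$ is continuous.

The Schauder–Tychonoff theorem gives a fixed point. It is an equilibrium by Theorem 4.2(2). ∎

**Proof of Theorem 5.3(3).** Take $z_1$ from Proposition 5.2 with $\tau=T_*/2$, and let $T\le\tau$. For $z\le z_1+1$, Lemma B.1 and (A.2) place all maximizers $b^+$ in a fixed compact interval.

As $T\to0$, we have $\mathbb E|R|\to0$ uniformly over these starting points and over $u\in\mathcal K$. Thus $G^+\to b-1/(2\gamma)-\gamma b^2/2$ in $C^2$ on that interval. For small $T$, it follows that $G^+_{bb}\le-\gamma/2$ there, and $b^+$ is unique.

Let $\psi(z)\in[0,1]$ be continuous, equal to $1$ for $z\le z_1$ and to $0$ for $z\ge z_1+1$. The proof of part (2) gives a fixed point of
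$$\mathcal Tu=\psi\,[\Lambda]_K+(1-\psi)K.$$
This fixed point satisfies (5.1). By Proposition 5.2, $\Lambda>K$ for $z\ge z_1$ and every choice of $b^+$. Hence $u=[\Lambda]_K$ everywhere for every choice, and Theorem 4.2(2) applies. ∎
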